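\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\erf}{erf}

\title{A Short Proof of the Lognormal Limit for the Symmetric Perceptron, with a Parity Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Abbe, Li and Sly that, below capacity, the number of solutions of the symmetric binary perceptron with $\pm1$ disorder, divided by its mean, has a lognormal limit. Their proof combines a dense version of small graph conditioning with a computer-assisted inequality for Gaussian probabilities.

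We give a short, self-contained proof that uses no cycle counts, no planted models and no computer search. The limit law is read off from a generating function, using only the correlation between two configurations under a single constraint. The Gaussian inequality is proved by hand from two tabulated values of the normal distribution.

The proof also shows that the original statement needs a correction. It is true as stated in odd dimension. In even dimension it is false: the limit has an extra independent factor, which comes from the parities of the rows and which we compute. The stated lognormal law holds in all dimensions if one divides by the conditional mean given these parities. Contiguity and the sharp threshold are unaffected.
\end{abstract}

\section{Introduction}
The binary perceptron asks how many random patterns can be stored by a single neuron with weights $\pm1$. Its symmetric version was introduced by Aubin, Perkins and Zdeborov\'a \cite{APZ} as a setting in which the predictions of Krauth and M\'ezard \cite{KM} can be tested by moment methods.

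Let $G$ be an $m\times n$ matrix of independent uniform signs, with rows $G_1,\dots,G_m$, and let $\kappa>0$. The object of study is the number of solutions
\[
 Z=\#\bigl\{x\in\{\pm1\}^n:\ |\langle G_j,x\rangle|\le\kappa\sqrt n\ \text{ for } j=1,\dots,m\bigr\}.
\]
The main theorem of Abbe, Li and Sly \cite[Theorem 2.1]{ALS} states that $Z/\E Z$ converges to an explicit lognormal law when $m=\lfloor\alpha n\rfloor$ and $\alpha$ is below the first moment threshold. Three strands of earlier work bear on this statement.

\begin{itemize}
\item {\bf Fluctuations of $Z$.} Perkins and Xu \cite{PX} obtained concentration of $\log Z$ on the scale $\log n$. The limit law in \cite{ALS} is approached through small graph conditioning \cite{RW,Jan}. This takes joint central limit theorems for signed cycle counts under three measures (with zero, one and two planted solutions), followed by a truncated and reweighted second moment computation. For Gaussian disorder, Sah and Sawhney \cite{SS} made the argument quantitative with Stein's method. Also for Gaussian disorder, Du, Gong, Huang and Li \cite{DGHL} recently gave a different proof, which compares $Z$ with a spherical Hopfield model using random matrix theory. It covers general even activations and a critical regime that we do not consider.

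\item {\bf The overlap inequality.} All of these arguments need to know that nearly orthogonal pairs dominate $\E Z^2$. This is an inequality in two real variables. In \cite{APZ,PX} it was derived from a numerical hypothesis. In \cite[Section 4.7]{ALS} it is established by a long case analysis and a computer check on more than four million grid points. The later papers \cite{Alt,SS,DGHL} rely on that verification, and we know of no other.

\item {\bf Parity.} For integer matrices, the parities of the rows are known to matter when the allowed discrepancy is bounded; see Altschuler and Niles-Weed \cite{ANW}. It turns out that they still matter at discrepancy $\kappa\sqrt n$. We have not found this effect in the literature. It does not arise for Gaussian disorder.
\end{itemize}

{\bf Our contribution.} We determine the limit of $Z/\E Z$ for every $\kappa>0$ and every $\alpha$ below the threshold, and we replace both halves of the known proof. Small graph conditioning is replaced by a one-page computation with formal power series under the original measure. The computer check is replaced by a differential inequality. No result of \cite{ALS} is used, and the outside tools are textbook facts such as the central limit theorem and the method of moments. For odd $n$ we obtain exactly the theorem of \cite{ALS}. For even $n$ we disprove that statement and prove the correct one.

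\section{Main Results}
\subsection{Main Theorem}
Let $N$ be a standard normal variable and $\varphi$ its density. In the notation of \cite{ALS},
\[
 P_\kappa=\bP(|N|\le\kappa),\quad \alpha_c(\kappa)=-\frac{\log2}{\log P_\kappa},\quad
 \mu_{2,\kappa}=\E\bigl[N^2\bigm||N|\le\kappa\bigr],\quad \beta=-\frac{\sqrt\alpha}{2}(1-\mu_{2,\kappa}).
\]
Integration by parts gives $1-\mu_{2,\kappa}=2\kappa\varphi(\kappa)/P_\kappa$. We put
\[
 \lambda=4\beta^2,\qquad \tau=\frac{\sqrt\lambda}{\kappa}=\frac{2\sqrt\alpha\,\varphi(\kappa)}{P_\kappa}.
\]
Lemma \ref{l:special} below gives $\lambda\le\alpha/\alpha_c$, so $\lambda<1$ below the threshold. The \emph{parity} of $x\in\{\pm1\}^n$ is $\chi(x)=\prod_i x_i$.

\begin{thm}\label{t:main}
Fix $\kappa>0$ and $\alpha\in(0,\alpha_c(\kappa))$, and let $m=\lfloor\alpha n\rfloor$. Let
\[
 \Lambda\sim\mathrm{Lognormal}\Bigl(\tfrac14\log(1-4\beta^2)+\beta^2,\ -\tfrac12\log(1-4\beta^2)-2\beta^2\Bigr),
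\]
and let $\xi$ be a standard normal variable independent of $\Lambda$.
\begin{enumerate}
\item[(i)] As $n\to\infty$ through odd integers, $Z/\E Z\dto\Lambda$.
\item[(ii)] As $n\to\infty$ through even integers, $Z/\E Z\dto\Lambda\,e^{-\tau^2/2}\cosh(\tau\xi)$.
\item[(iii)] As $n\to\infty$ through all integers, $Z\big/\E[Z\mid\chi(G_1),\dots,\chi(G_m)]\dto\Lambda$.
\end{enumerate}
\end{thm}

The limit in (ii) has second moment $\cosh(\tau^2)\,\E\Lambda^2>\E\Lambda^2$. Hence the convergence in (i), which is asserted in \cite{ALS} for all $n$, fails along even $n$ for every $\kappa$ and $\alpha$ in the stated range.

The reason is as follows. The residue of $\langle G_j,x\rangle$ modulo $4$ is determined by $\chi(G_j)\chi(x)$. For even $n$ the possible residues are $0$ and $2$. The interval $[-\kappa\sqrt n,\kappa\sqrt n]$ contains an odd number of even integers, so it favors one residue by an amount of order $n^{-1/2}$. Over $m$ rows with random parities, these biases add up to order one. For odd $n$ the residues $1$ and $3$ are exchanged by a change of sign, and there is no bias.

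\subsection{Consequences}
Both limit laws are supported on $(0,\infty)$, so the following two results of \cite{ALS} survive the correction. Write $\bP^*$ for the planted law of $G$: choose $x$ uniformly and condition $G$ on $x$ being a solution.

\begin{thm}[Contiguity]\label{t:contig}
Under the assumptions of Theorem \ref{t:main}, the laws $\bP$ and $\bP^*$ are mutually contiguous.
\end{thm}

\begin{thm}[Sharp threshold]\label{t:thresh}
Fix $\kappa,\alpha>0$ and let $m=\lfloor\alpha n\rfloor$. Then $\bP(Z\ge1)$ tends to $1$ if $\alpha<\alpha_c(\kappa)$, and to $0$ if $\alpha>\alpha_c(\kappa)$.
\end{thm}

The freezing theorem of \cite{ALS} uses the limit law only through contiguity. It now also has a direct proof, due to Gong and Li \cite{GL}.

\subsection{A generating function in place of cycle counts}
For $g,x\in\{\pm1\}^n$, let $gx$ be their coordinatewise product. Unless stated otherwise, random points of the cube are independent and uniform. Define
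\[
 p_n=\bP\Bigl(\Bigl|\sum_i g_i\Bigr|\le\kappa\sqrt n\Bigr),\qquad
 h(g)=\frac1{p_n}\one\Bigl\{\Bigl|\sum_i g_i\Bigr|\le\kappa\sqrt n\Bigr\}-1 .
\]
Then $\E h=0$. Since $p_n\to P_\kappa$, the function $h$ is bounded uniformly for large $n$. We give each constraint a strength $z$ and average over each parity class separately:
\[
 W_\pm(z)=2^{1-n}\sum_{x:\,\chi(x)=\pm1}\ \prod_{j=1}^m\bigl(1+z\,h(G_jx)\bigr)=\sum_{k\ge0}U_{k,\pm}\,z^k .
\]
As $\E Z=2^np_n^m$, setting $z=1$ gives
\begin{equation}\label{e:sum}
 \frac{Z}{\E Z}=\frac{W_+(1)+W_-(1)}2=\sum_{k\ge0}U_k,\qquad U_k=\frac{U_{k,+}+U_{k,-}}2 .
\end{equation}

From now on $n$ tends to infinity within one parity class. Put $\tau_*=0$ if $n$ is odd and $\tau_*=\tau$ if $n$ is even. With independent standard normal variables $\xi_1,\xi_2,\dots$, define the formal power series
\[
 \Gamma_\pm(z)=\pm\tau_*\xi_1z+\sum_{k\ge2}\sqrt{\frac{\lambda^k}{2k}}\;\xi_kz^k,\qquad
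 W^\infty_\pm(z)=\exp\Bigl(\Gamma_\pm(z)-\tfrac12\E\,\Gamma_\pm(z)^2\Bigr).
\]

\begin{thm}\label{t:coef}
Fix $\kappa,\alpha>0$ and let $m=\lfloor\alpha n\rfloor$. Any finite family of coefficients of $W_+$ and $W_-$ converges jointly in distribution to the corresponding coefficients of $W^\infty_+$ and $W^\infty_-$.
\end{thm}

The method of moments cannot be applied to $Z/\E Z$ itself, if only because a lognormal law is not determined by its moments. Passing to coefficients removes this obstacle. Each coefficient of $\log W_\pm$ is a \emph{polynomial} in finitely many coefficients of $W_\pm$, and the coefficients of $\log W_\pm^\infty$ are Gaussian.

The sum \eqref{e:sum} is the Hoeffding decomposition \cite{Hoe} with respect to the rows. Truncating an orthogonal expansion of a partition function in $L^2$ is the strategy of Aizenman, Lebowitz and Ruelle \cite{ALR} for the Sherrington--Kirkpatrick model. Combining convergence of coefficients with a second moment bound is familiar from random characteristic polynomials \cite{Kri,BCG}. In \cite{ALR,BCG} the limit is identified through sums over cycles, and this is the step we avoid. For the Gaussian Sherrington--Kirkpatrick model, Comets and Neveu \cite{CN} avoided it in another way, by stochastic calculus.

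\section{Proof Outline}
Everything is deduced from the correlation function of one constraint,
\[
 r(x)=\E_g\,[h(g)h(gx)].
\]
Write $\rho(x)=\frac1n\sum_ix_i$. Implied constants may depend on $\kappa$, $\alpha$ and the orders of the moments considered, but not on $n$ or $x$.

\begin{lem}\label{l:pair}
Fix $\kappa,\alpha>0$ and let $m=\lfloor\alpha n\rfloor$. There are numbers $\lambda_n\to\lambda$ and $\tau_n\to\tau_*$ such that, for all $x\in\{\pm1\}^n$ and $\rho=\rho(x)$,
\begin{equation}\label{e:pair}
 m\,r(x)=\frac{\lambda_n}2\,(n\rho^2-1)+\tau_n^2\,\chi(x)+O\bigl(n|\rho|^3+n^{-1/2}\bigr).
\end{equation}
In particular $\E|r|^k=O(n^{-k})$ for each fixed $k$.
\end{lem}

The term $\tau_n^2\chi(x)$ is the one missing from the expansion of the pair probability $\mathcal P_t$ in \cite[Section 4.2]{ALS}.

Joint moments of the $U_{k,\pm}$ also involve correlations among three or more configurations. Since $h(gx)$ is symmetric in $g$ and $x$, these are controlled by moments of $r$, and they turn out to be negligible. Theorem \ref{t:coef} therefore follows from Lemma \ref{l:pair} alone. To pass to the sum \eqref{e:sum} we need a bound on its tail.

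\begin{lem}\label{l:tail}
Under the assumptions of Theorem \ref{t:main}, there are $C<\infty$ and $\theta<1$ such that $\E U_k^2\le C\theta^k$ for all large $n$ and all $k\ge0$.
\end{lem}

This is where the overlap inequality enters. Let $(N_1,N_2)$ be a Gaussian pair with standard marginals and correlation $\rho$, and set
\[
 q(\rho)=\bP(|N_1|\le\kappa,\ |N_2|\le\kappa),\qquad
 I(\rho)=\sum_{\pm}\frac{1\pm\rho}2\log(1\pm\rho)=\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)} .
\]

\begin{lem}\label{l:special}
For every $\kappa>0$ we have $\alpha_c(\kappa)\,(1-\mu_{2,\kappa})^2\le1$, and
\[
 \alpha_c(\kappa)\,\log\frac{q(\rho)}{P_\kappa^2}\le I(\rho)\qquad\text{for all }\rho\in[-1,1].
\]
\end{lem}

The displayed inequality is equivalent to \cite[Lemma 3.4]{ALS}. We prove it in Section \ref{s:special} by showing that $\log(P_\kappa/q)\big/(\log2-I)$ is nondecreasing on $[0,1)$.

\section{Proofs of Main Results}

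\subsection{Proof of Lemma \ref{l:pair}}
The function $h$ is invariant under permutations, so its Fourier coefficient $\hat h_k=\E[h(g)\prod_{i\in S}g_i]$ depends only on $k=|S|$. It vanishes for $k=0$, and for odd $k$ because $h(-g)=h(g)$. Let $e_k(x)$ be the average of $\prod_{i\in S}x_i$ over all sets $S$ of size $k$ (a normalized Krawtchouk polynomial). By Parseval's identity,
\begin{equation}\label{e:fourier}
 r=\sum_{k=2}^n w_ke_k,\qquad w_k=\binom nk\hat h_k^2,\qquad \sum_kw_k=\E h^2=O(1).
\end{equation}

\emph{The middle levels.} Directly from the definition,
\[
 e_0=1,\qquad e_1=\rho,\qquad e_{n-k}=\chi\, e_k,\qquad (n-k)\,e_{k+1}=n\rho\, e_k-k\,e_{k-1}.
\]
So $e_2=(n\rho^2-1)/(n-1)$, and $e_k=O(\delta^k)$ for $k\le4$, where $\delta=|\rho|+n^{-1/2}$. We claim that
\begin{equation}\label{e:kraw}
 \max_{3\le k\le n-3}|e_k(x)|=O(\delta^3).
\end{equation}
Since $|e_k|=|e_{n-k}|\le1$, we may assume $k\le n/2$ and $|\rho|\le1/2$. For $k\le n/4$ the recurrence gives $|e_{k+1}|\le\max(|e_k|,|e_{k-1}|)$, so the bound propagates from $e_3$ and $e_4$. For $n/4\le k\le n/2$, use $\sum_{x'}e_k(x')^2=2^n/\binom nk$. The point $x$ has at least $\binom n{\lceil n/4\rceil}$ distinct permutations, and $e_k$ is constant on them. Hence
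\[
 e_k(x)^2\le2^n\binom n{\lceil n/4\rceil}^{-2}=\bigl(3\sqrt3/8\bigr)^{n+o(n)},
\]
which is exponentially small. This proves \eqref{e:kraw}.

\emph{The extreme levels.} We compute as one does for the majority function \cite[Section 5.3]{OD}. Let $B$ be the largest integer with $B\le\kappa\sqrt n$ and $B\equiv n\pmod 2$, and let $A=g_1+\dots+g_{n-1}$. Averaging over the last coordinate,
\[
 \E_{g_n}[g_nh(g)]=\frac{\one\{A=-B-1\}-\one\{A=B+1\}}{2p_n}.
\]
Multiply by $g_1\cdots g_{k-1}$ and take expectations. For even $k\ge2$ the two terms contribute equally, so
\[
 \hat h_k=-\eta_n\,e'_{k-1},\qquad \eta_n=\frac{\bP(A=B+1)}{p_n}\sim\frac{2\varphi(\kappa)}{P_\kappa\sqrt n}.
\]
Here $e'_j$ is the value of $e_j$, in dimension $n-1$, at a point with coordinate sum $B+1$. The asymptotics of $\eta_n$ come from the de Moivre--Laplace theorem. We have $e_0'=1$, $e_1'\sim\kappa/\sqrt n$, $e_2'=O(1/n)$ and $|e'_{k-1}|=|e'_{n-k}|$. Together with $\hat h_k=0$ for odd $k$, this gives
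\[
 \lambda_n:=mn\,\hat h_2^2\to\lambda,\qquad \tau_n:=\sqrt m\,|\hat h_n|\to\tau_*,\qquad w_{n-1}+w_{n-2}=O(1/n).
\]

After multiplication by $m$, the levels $2$ and $n$ in \eqref{e:fourier} are the two main terms of \eqref{e:pair}. The levels $n-1$ and $n-2$ contribute $O(\delta/n)=O(\delta^3)$ to $r$, and the remaining levels contribute $O(\delta^3)$ by \eqref{e:kraw}. This proves \eqref{e:pair}. It follows that $|mr|=O(1+n\rho^2)$, and $\sqrt n\rho$ has bounded moments of every order. \qed

\subsection{Proof of Lemma \ref{l:tail}}
We have $U_k=\sum_{|J|=k}\E_x\prod_{j\in J}h(G_jx)$, where $J$ ranges over subsets of $\{1,\dots,m\}$. The rows are independent and $\E h=0$, so the summands are orthogonal and $\E U_k^2=\binom mk\E r^k$. Moreover $\E r^k\ge0$ for every $k$, since $r$ has nonnegative Fourier coefficients.

Fix $\alpha'\in(\alpha,\alpha_c)$ and let $m'=\lceil\alpha'n\rceil$. From $\binom mk\le(m/m')^k\binom{m'}k$ we get
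\[
 \E U_k^2\le(\alpha/\alpha')^k\;\E(1+r)^{m'} .
\]
It remains to bound the last expectation. Fix $\gamma\in(\alpha'/\alpha_c,1)$. We claim that for large $n$ and all $x$,
\begin{equation}\label{e:dom}
 0\le(1+r(x))^{m'}\le Ce^{\gamma nI(\rho(x))}.
\end{equation}
Note that $p_n^2(1+r(x))$ is the probability that $x$ and $(1,\dots,1)$ both satisfy a given constraint, so $1+r\ge0$.

By Lemma \ref{l:special}, $\lambda_nm'/m\to\lambda\alpha'/\alpha\le\alpha'/\alpha_c<\gamma$. So by Lemma \ref{l:pair} there is a $\rho_0>0$ such that $m'r\le\gamma n\rho^2/2+O(1)$ whenever $|\rho|\le\rho_0$. As $I(\rho)\ge\rho^2/2$, this gives \eqref{e:dom} in that range.

By the two-dimensional central limit theorem, $1+r(x)=q(\rho(x))/P_\kappa^2+o(1)$. The error is uniform in $x$, since the theorem applies along any sequence on which $\rho(x)$ converges, and $q$ is continuous on $[-1,1]$. Lemma \ref{l:special} now gives $(1+r)^{m'}\le\exp(nI(\rho)\alpha'/\alpha_c+o(n))$, which implies \eqref{e:dom} for $|\rho|\ge\rho_0$.

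Finally, Chernoff's bound says that $\bP(nI(\rho(x))\ge t)\le2e^{-t}$ for $t\ge0$. Hence $\E e^{\gamma nI(\rho(x))}\le2/(1-\gamma)$. \qed

\subsection{Proof of Theorem \ref{t:main} and Theorem \ref{t:coef}}

\begin{proof}[Proof of Theorem \ref{t:coef}]
\emph{Step 1: only pairs matter.} For $\ell\ge2$ let
\[
 r_\ell(x^1,\dots,x^\ell)=\E_g\prod_{a=1}^\ell h(gx^a),
\]
so that $r_2(x^1,x^2)=r(x^1x^2)$. For $k,\ell\ge2$, averaging first over the $g^j$ or first over the $x^a$ shows that
\begin{equation}\label{e:dual}
 \E\, r_\ell^k=\E\prod_{j=1}^k\prod_{a=1}^\ell h(g^jx^a)=\E\, r_k^\ell .
\end{equation}
(This is the double counting of complete bipartite graphs that is standard in quasirandomness \cite{CGW}.) Taking $k=2$ and using Lemma \ref{l:pair}, we get $\E r_\ell^2=\E r^\ell=O(n^{-\ell})$. For even $k$, a second use of \eqref{e:dual} gives
\[
 \E\, r_\ell^k=\E\, r_k^\ell\le\|h\|_\infty^{k(\ell-2)}\,\E\, r_k^2=O(n^{-k}).
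\]
Thus $mr_\ell$ has bounded moments of every order, and $mr_\ell\to0$ in probability if $\ell\ge3$.

\emph{Step 2: joint moments.} Fix $\ell\ge1$ and signs $\eps_1,\dots,\eps_\ell$, and condition $x^1,\dots,x^\ell$ on $\chi(x^a)=\eps_a$ for all $a$. This event has probability $2^{-\ell}$, so the conclusions of Step 1 still hold. Since the rows are independent and $\E h=0$,
\begin{equation}\label{e:replica}
 \E\prod_{a=1}^\ell W_{\eps_a}(z_a)=\E\Bigl(1+\frac Qm\Bigr)^m,\qquad
 Q=\sum_{\substack{S\subseteq\{1,\dots,\ell\}\\ |S|\ge2}}m\,r_{|S|}\bigl((x^a)_{a\in S}\bigr)\prod_{a\in S}z_a .
\end{equation}
For $i\le n-1$ the vectors $(x_i^ax_i^b)_{a<b}$ are i.i.d.\ with mean zero and identity covariance. So the variables $\sqrt n\,\rho(x^ax^b)$, $a<b$, converge jointly to independent standard normal variables $N_{ab}$. By Lemma \ref{l:pair} and Step 1, the coefficients of $Q$ converge jointly in distribution, and with all joint moments, to those of
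\[
 Q_\infty=\sum_{a<b}\Bigl(\frac\lambda2(N_{ab}^2-1)+\tau_*^2\eps_a\eps_b\Bigr)z_az_b .
\]
Now $(1+Q/m)^m=\sum_i\binom mim^{-i}Q^i$, and $\binom mim^{-i}\to1/i!$. As $Q$ has no constant term, a given monomial in the $z_a$ receives contributions from a bounded number of $i$. Therefore \eqref{e:replica} converges, coefficient by coefficient, to
\[
 \E e^{Q_\infty}=\exp\sum_{a<b}\Bigl(\tau_*^2\eps_a\eps_bz_az_b+\sum_{k\ge2}\frac{(\lambda z_az_b)^k}{2k}\Bigr)
 =\exp\sum_{a<b}\E\,\Gamma_{\eps_a}(z_a)\Gamma_{\eps_b}(z_b)=\E\prod_{a=1}^\ell W^\infty_{\eps_a}(z_a).
\]
These are identities of formal power series. The first uses $\E e^{w(N^2-1)/2}=e^{-w/2}(1-w)^{-1/2}=\exp\sum_{k\ge2}w^k/(2k)$, and the last is the Gaussian moment generating function. The coefficient of $\prod_az_a^{k_a}$ in \eqref{e:replica} is $\E\prod_aU_{k_a,\eps_a}$. So every joint moment of the coefficients of $W_\pm$ converges to the corresponding moment for $W^\infty_\pm$.

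\emph{Step 3: the logarithm.} For a power series with constant term $1$, the first $K$ coefficients of its logarithm are fixed polynomials in its own first $K$ coefficients, and conversely. By Step 2, the joint moments of the coefficients of $\log W_\pm$ therefore converge to those of the coefficients of $\log W^\infty_\pm$. The latter are jointly Gaussian, so the method of moments gives convergence in distribution. Applying the inverse polynomial map finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Since $\lambda<1$, the series $\Gamma_\pm$, and hence $W_\pm^\infty$, almost surely have radius of convergence greater than $1$. By Theorem \ref{t:coef}, each partial sum $\sum_{k\le K}U_k$ converges in distribution to the corresponding partial sum of $\frac12(W_+^\infty(1)+W_-^\infty(1))$. By Lemma \ref{l:tail}, the remainder $\sum_{k>K}U_k$ tends to $0$ in $L^2$ as $K\to\infty$, uniformly in large $n$. The same argument applies jointly with $U_{1,+}$. So \eqref{e:sum} gives
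\begin{equation}\label{e:joint}
 \Bigl(\frac Z{\E Z},\ U_{1,+}\Bigr)\dto\Bigl(e^{Y-v/2}\,e^{-\tau_*^2/2}\cosh(\tau_*\xi_1),\ \tau_*\xi_1\Bigr),
\end{equation}
where $Y=\sum_{k\ge2}\sqrt{\lambda^k/(2k)}\,\xi_k$ is centered normal, independent of $\xi_1$, with variance
\[
 v=\sum_{k\ge2}\frac{\lambda^k}{2k}=-\frac12\log(1-4\beta^2)-2\beta^2 .
\]
Thus $e^{Y-v/2}$ has the law of $\Lambda$, which proves (i) and (ii).

The average of $h$ over the class $\{\chi=\pm1\}$ is $\pm\hat h_n$. Hence $U_{1,+}=\hat h_n\sum_j\chi(G_j)$, and
\[
 \frac{\E[Z\mid\chi(G_1),\dots,\chi(G_m)]}{\E Z}=\frac12\sum_\pm\prod_{j=1}^m\bigl(1\pm\hat h_n\chi(G_j)\bigr)
 =e^{-\tau_*^2/2+o(1)}\cosh(U_{1,+}).
\]
In the last step we expanded the logarithm of each factor and used $m\hat h_n^2\to\tau_*^2$ and $m|\hat h_n|^3\to0$. With \eqref{e:joint}, this proves (iii) along each parity class, and so along all $n$.
\end{proof}

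\subsection{Proof of Theorem \ref{t:contig} and Theorem \ref{t:thresh}}
Let $\alpha<\alpha_c$. The density $d\bP^*/d\bP=Z/\E Z$ is bounded in $L^2$ by Lemma \ref{l:tail}. So for any event $E$ and any $\eps>0$,
\[
 \bP^*(E)\le C\,\bP(E)^{1/2},\qquad \bP(E)\le\bP(Z\le\eps\,\E Z)+\eps^{-1}\bP^*(E).
\]
By Theorem \ref{t:main}, $\limsup_n\bP(Z\le\eps\,\E Z)\to0$ as $\eps\to0$. This gives contiguity in both directions, and also $\bP(Z=0)\to0$. If $\alpha>\alpha_c$, then $\bP(Z\ge1)\le2^np_n^m\to0$. \qed

\subsection{Properties of the special function}\label{s:special}

\subsubsection{An inequality in one variable}
For $t>0$ define
\[
 T(t)=\frac{1}{1-\mu_{2,\sqrt t}}=\sqrt{\frac{\pi}{2t}}\,e^{t/2}P_{\sqrt t}=\int_0^1e^{t(1-w^2)/2}\,dw=1+\frac t3+\frac{t^2}{15}+\frac{t^3}{105}+\cdots,
\]
and let $L(t)=-\log P_{\sqrt t}$ and $R=T^2L/\log2$. The first assertion of Lemma \ref{l:special} says that $R(\kappa^2)\ge1$. Since $R(2)<1.02$, there is little room to spare, and this is where the two tabulated values are needed.

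\begin{lem}\label{l:one}
For all $t>0$ we have $R(t)\ge1+\max(t-1.4,\,0)/40$ and $T(t)\ge(2+3t)/4$.
\end{lem}

\begin{proof}
Products, sums and integrals of log-convex functions are log-convex. So the following are log-convex in $t$, in turn: the function $T$, the function
\[
 1-P_{\sqrt t}=\int_0^\infty\frac{e^{-(t+w)/2}}{\sqrt{2\pi(t+w)}}\,dw,
\]
the sum $L=\sum_{k\ge1}(1-P_{\sqrt t})^k/k$, and finally $R$. Thus $\log R$ lies above its tangent lines. Differentiation gives
\[
 L'=-\frac1{2tT},\qquad T'=\frac{(t-1)T+1}{2t},\qquad (\log R)'=1-\frac1t+\frac1{tT}\Bigl(1-\frac1{2L}\Bigr).
\]
From $P_1=\erf(1/\sqrt2)$ and $P_{\sqrt2}=\erf(1)$ we obtain these values, rounded to the last digit shown.
\[
\begin{array}{c|ccccc}
 t&P_{\sqrt t}&T&L&\log R&(\log R)'\\ \hline
 1&0.6826895&1.41069&0.381715&0.0916&-0.2197\\
 2&0.8427008&2.03008&0.171143&0.0174&\phantom{-}0.0267
\end{array}
\]
Both tangent lines of $\log R$ exceed $0.001$ at $t=1.4$. The first has negative slope and the second has slope greater than $1/40$. Hence $R-1\ge\log R\ge\max(t-1.4,0)/40$.

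The convex function $T$ lies above its tangent at $2$, which is $\frac12(T(2)-1)+\frac14(T(2)+1)t$. As $T(2)>2$, the second bound follows.
\end{proof}

\subsubsection{A differential inequality}
Fix $\kappa>0$. For $0<\rho<1$ we use the notation
\[
 p=P_\kappa,\qquad s=\rho^2,\qquad \sigma=\sqrt{1-\rho^2},\qquad u=\artanh\rho,\qquad t=\kappa^2/\sigma^2,\qquad y=\rho t,
\]
and we abbreviate $P=P_{\sqrt t}$, $T=T(t)$, $R=R(t)$ and $q=q(\rho)$. The density $\phi_\rho(a,b)$ of $(N_1,N_2)$ satisfies Plackett's identity $\partial_\rho\phi_\rho=\partial_a\partial_b\phi_\rho$ \cite{Pla}. Integrating it over the square gives $q'=2\phi_\rho(\kappa,\kappa)-2\phi_\rho(\kappa,-\kappa)$, that is,
\begin{equation}\label{e:D}
 D:=\frac{\sigma^2q'(\rho)}{\rho}=\frac{2\sigma}{\pi\rho}\,e^{-t}\sinh y=\frac{\sigma P^2}{T^2}\cdot\frac{\sinh y}{y}.
\end{equation}

\begin{lem}\label{l:convex}
We have $D\le e^{\sigma^2/3}(p-q)$.
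\end{lem}

\begin{proof}
Let $J=D/\sigma=-dq/d\sigma$. Since $\rho\,dt/d\rho=y\sinh2u$ and $\rho\,dy/d\rho=y\cosh2u$,
\[
 \rho\,\frac{d}{d\rho}\log J=\frac{y\cosh(y-2u)}{\sinh y}-1 .
\]
By convexity of $\log\cosh$, and then by comparing Taylor coefficients,
\[
 \cosh(y-2u)\cosh^2u\ge\cosh^3\frac y3=\frac14\cosh y+\frac34\cosh\frac y3\ge\frac{\sinh y}y .
\]
(The comparison is $\frac14+\frac34 9^{-k}\ge\frac1{2k+1}$, an equality for $k=0,1$ and clear for $k\ge2$.) As $\cosh^{-2}u=1-\rho^2$, we get $\frac d{d\rho}\log J\ge-\rho$, so $Je^{\rho^2/2}$ is nondecreasing in $\rho$. Now view $J$ as a function of $\sigma$. Since $q\to p$ as $\sigma\to0$, Jensen's inequality gives
\[
 p-q=\sigma\int_0^1J(w\sigma)\,dw\ge D\int_0^1e^{-\sigma^2(1-w^2)/2}\,dw\ge De^{-\sigma^2/3}.\qedhere
\]
\end{proof}

\begin{lem}\label{l:diff}
We have $D\le q\log_2(p/q)$.
\end{lem}

\begin{proof}
Bounding the Taylor series by a geometric series gives
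\begin{equation}\label{e:sinh}
 \frac{\sinh y}y\le1+\frac{y^2/6}{1-y^2/20}\le1+0.18\,y^2\qquad\text{if }y^2\le\tfrac54 .
\end{equation}
The pair $(N_1,N_2)/\sigma$ has density $\sigma\varphi(a)\varphi(b)e^{\rho ab}$. So, for independent standard normal $N$ and $N'$,
\[
 q=\sigma\,\E\bigl[\cosh(\rho NN');\ N^2\le t,\ N'^2\le t\bigr],\qquad p=\sigma\,\E\bigl[\cosh(\rho NN');\ N^2\le t\bigr].
\]
Let $\mu=\mu_{2,\sqrt t}=1-1/T$. Replacing $\cosh w$ by its lower bound $1+w^2/2$ turns $q$ and $p$ into
\[
 q_0=\sigma P^2(1+s\mu^2/2),\qquad p_0=\sigma P(1+s\mu/2),
\]
and the remainders satisfy $0<q-q_0\le p-p_0$.

\emph{Case 1: $y^2\le5/4$.} The log-sum inequality gives
\[
 q\log\frac pq\ge q_0\log\frac{p_0}{q_0}+(q-q_0)\log\frac{p-p_0}{q-q_0}\ge q_0\log\frac{p_0}{q_0}.
\]
Put $A=1+s\mu^2/2$ and $d=s\mu/(2T)$, so that $p_0/q_0=(1+d/A)/P$. Since $A\log(1+d/A)\ge d-d^2/2$ and $R\ge1$,
\[
 \frac{T^2}{\sigma P^2}\,q\log_2\frac pq\ \ge\ R+\frac{s\mu^2}2R+\frac{s(T-1)}{2\log2}-\frac{s^2\mu^2}{8\log2}\ \ge\ R+0.72\,s\,(T-1).
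\]
We have $s=y^2/t^2$. Also $R\ge1+y^2(t-1.4)/50$, by Lemma \ref{l:one} and $y^2\le5/4$. So the right side is at least $1+cy^2$, where
\[
 c=\frac{t-1.4}{50}+0.72\Bigl(\frac1{3t}+\frac1{15}+\frac t{105}\Bigr)\ge0.02+\frac{0.24}t+\frac{2t}{75}\ge0.18
\]
by the AM--GM inequality. The claim now follows from \eqref{e:D} and \eqref{e:sinh}.

\emph{Case 2: $y^2\ge5/4$.} Here $t>1$ and $5/(4t^2)\le s\le1$. We first show that
\begin{equation}\label{e:ends}
 \frac{\sinh y}y\le T^2\Bigl(\frac1{12}+\frac{4s}5\Bigr).
\end{equation}
For fixed $t$, the left side is a convex function of $s=y^2/t^2$ and the right side is affine. So it suffices to check the two endpoints. At $s=1$ the left side is at most $e^t/(2t)=T^2/(\pi P^2)<\frac45T^2$, because $P\ge P_1>2/3$. At $s=5/(4t^2)$ the left side is at most $1.225$ by \eqref{e:sinh}. By Lemma \ref{l:one} and AM--GM, the right side there is at least
\[
 \frac{(2+3t)^2}{16}\Bigl(\frac1{12}+\frac1{t^2}\Bigr)
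 =\frac1{16}\Bigl[\frac{28}3+\Bigl(t+\frac{12}t\Bigr)+\Bigl(\frac{3t^2}4+\frac4{t^2}\Bigr)\Bigr]
 \ge\frac1{16}\Bigl[\frac{28}3+6\sqrt3\Bigr]>1.23 .
\]
This proves \eqref{e:ends}. Since $q\ge\sigma P^2$, it follows from \eqref{e:D} that $D/q\le\frac1{12}+0.8s$.

By Lemma \ref{l:convex}, convexity of the exponential and $e^{1/3}<1.4$, we also have $D/(p-q)\le e^{(1-s)/3}\le1.4-0.4s$. Finally, $\log(p/q)\ge2(p-q)/(p+q)$, so
\[
 \frac D{q\log(p/q)}\le\frac D{p-q}+\frac D{2q}\le1.4+\frac1{24}<1.442<\frac1{\log2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{l:special}}
The first assertion is $R(\kappa^2)\ge1$, which is part of Lemma \ref{l:one}. For the second, by symmetry and continuity we may assume $0<\rho<1$. Let $H=\log2-I(\rho)$, so that $H>0$ and $H'=-u$. Expanding in $s$,
\[
 \frac{\sigma^2u}{\rho}\log2-H=\sum_{k\ge1}\frac{s^k}{2k-1}\Bigl(\frac1{2k}-\frac{2\log2}{2k+1}\Bigr).
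\]
The coefficients sum to zero, since the left side vanishes as $\rho\to1$, and they are negative for $k\ge2$. Replacing each $s^k$ by $s$ shows that the series is nonnegative. (This is a differential form of Tops\o e's upper bound on the binary entropy \cite{Top}.) Combining this with Lemma \ref{l:diff},
\[
 -\frac d{d\rho}\log\log\frac pq=\frac{q'}{q\log(p/q)}\le\frac{\rho}{\sigma^2\log2}\le\frac uH=-\frac d{d\rho}\log H .
\]
So $\log(p/q)/H$ is nondecreasing on $[0,1)$. At $\rho=0$ we have $q=p^2$, and the ratio equals $1/\alpha_c$. Therefore
\[
 \alpha_c\log\frac q{p^2}=\log2-\alpha_c\log\frac pq\le\log2-H=I(\rho),
\]
which completes the proof. \qed

\begin{thebibliography}{DGHL26}

\bibitem[ALS21]{ALS} E. Abbe, S. Li and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS 2021. arXiv:2102.13069. (Our references use the arXiv numbering.)

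\bibitem[ALR87]{ALR} M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112 (1987).

\bibitem[Alt23]{Alt} D. J. Altschuler. Critical window of the symmetric perceptron. \emph{Electron. J. Probab.} 28 (2023), no.~123.

\bibitem[AN21]{ANW} D. J. Altschuler and J. Niles-Weed. The discrepancy of random rectangular matrices. arXiv:2101.04036.

\bibitem[APZ19]{APZ} B. Aubin, W. Perkins and L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52 (2019). arXiv:1901.00314.

\bibitem[BCG22]{BCG} C. Bordenave, D. Chafa\"{\i} and D. Garc\'{\i}a-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182 (2022).

\bibitem[CGW89]{CGW} F. R. K. Chung, R. L. Graham and R. M. Wilson. Quasi-random graphs. \emph{Combinatorica} 9 (1989).

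\bibitem[CN95]{CN} F. Comets and J. Neveu. The Sherrington--Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. \emph{Comm. Math. Phys.} 166 (1995).

\bibitem[DGHL26]{DGHL} H. Du, S. Gong, B. Huang and Z. Li. Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736.

\bibitem[GL26]{GL} S. Gong and S. Li. Strong freezing in binary perceptron models. arXiv:2610.06275.

\bibitem[Hoe48]{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948).

\bibitem[Jan95]{Jan} S. Janson. Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4 (1995).

\bibitem[KM89]{KM} W. Krauth and M. M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique} 50 (1989).

\bibitem[Kri09]{Kri} M. Krishnapur. From random matrices to random analytic functions. \emph{Ann. Probab.} 37 (2009). arXiv:0711.1378.

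\bibitem[OD14]{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PX21]{PX} W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. STOC 2021.

\bibitem[Pla54]{Pla} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41 (1954).

\bibitem[RW94]{RW} R. W. Robinson and N. C. Wormald. Almost all regular graphs are Hamiltonian. \emph{Random Structures Algorithms} 5 (1994).

\bibitem[SS23]{SS} A. Sah and M. Sawhney. Distribution of the threshold for the symmetric perceptron. arXiv:2301.10701.

\bibitem[Top01]{Top} F. Tops\o e. Bounds for entropy and divergence for distributions over a two-element set. \emph{J. Inequal. Pure Appl. Math.} 2 (2001), no.~2, Article 25.

\end{thebibliography}
\end{document}
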